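\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb R}
\newcommand{\ha}{\mathcal H}
\newcommand{\s}{\mathcal S}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\Q}{\mathcal Q}
\newcommand{\dg}[1]{\langle #1\rangle}

\title{Exact Domains of Shifted Passivity for Power-Controlled Hamiltonian Systems: Application to Linear Networks with Constant Power Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

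\begin{abstract}
We ask where a power-controlled Hamiltonian system is shifted passive when every storage function is allowed. We assume a positive definite quadratic Hamiltonian, a load at each port, and exponentially stable internal dynamics. For open star-shaped sets of port voltages bounded away from zero, we give a necessary and sufficient condition and construct the least storage function, which is convex. For one load and positive network conductance, the circle-criterion bound, which no quadratic storage function can exceed, is exact if and only if the conductance is smallest at zero or infinite frequency. For any number of loads and a single nondegenerate critical frequency in $(0,\infty)$, the largest admissible relative voltage sag is asymptotic to $\sqrt{\varepsilon/\Lambda}$ as the small-signal passivity excess $\varepsilon$ tends to zero, with $\Lambda$ explicit. For one load, quadratic storage functions reach at most $\varepsilon$. The results are applied to regions of attraction and to a damped input filter.
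\end{abstract}

\section{Introduction}

In a power-controlled Hamiltonian (P\textsubscript{w}H) system the external input is a power rather than a flow. The class was introduced by Monshizadeh, Machado, Ortega and van der Schaft \cite{MMOS}, and its main example is a DC network feeding constant power loads (CPLs). Their main theorem gives shifted passivity, for a convex Hamiltonian, on the set where $R+Z(x)\ge0$. Here $R$ is the dissipation matrix and $Z(x)$ collects the negative conductances of the loads. As in \cite{JOGC,MMOS2}, the storage function is the shifted Hamiltonian. The condition is sufficient but not necessary. For an $LC$ filter with an $RC$ damper it fails at every state, however small the load.

Later work either imposes a similar dominance of shunt conductance \cite{Nahata}, or removes it by feedback \cite{CKS,FCS}. Another approach bounds the load nonlinearity and solves a matrix inequality, to estimate a region of attraction (ROA) \cite{HZW,Liu} or to certify passivity of a cluster of buses \cite{Malan}. In small-signal analysis, the relevant index is the smallest real part of the port admittance; see, for example, \cite{Sun}. For the port of \cite{MMOS}, these ideas lead to the circle-criterion test
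\begin{equation}\label{circle}
(1-\delta)\mu_0\ge1,
\end{equation}
where $\delta$ is the permitted relative voltage sag and $\mu_0$ is the small-signal passivity margin. With one load, no quadratic storage function does better (Lemma~\ref{l:quad}). We know of no earlier result that characterizes the large-signal passivity domain, or that passes this limit.

In this paper the storage function is unrestricted. We work with quadratic Hamiltonians, loads at all ports and stable internal dynamics (Assumption~\ref{a:1}), and prove the following.
\begin{itemize}
\item Shifted passivity up to the sag $\delta$ holds if and only if a variational margin satisfies $\mu(\delta)\ge1$. The same is true on more general star-shaped domains, and a convex storage function always suffices (Theorem~\ref{t:exact}).
\item For one load and $\mu_0>0$, the equality $\mu(\delta)=(1-\delta)\mu_0$ holds exactly when the conductance is smallest at zero or infinite frequency. In every other case an explicit frequency test is strictly better than \eqref{circle}, for every $\delta$ (Theorem~\ref{t:eval}).
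\item For any number of loads and one nondegenerate critical frequency in $(0,\infty)$, the loss of margin is of second order: $\mu(\delta)=\mu_0(1-\Lambda\delta^2+o(\delta^2))$, with $\Lambda$ explicit (Theorem~\ref{t:second}).
\item For one load and each $\delta$, we find the best bounds on $\mu(\delta)/\mu_0$ over all networks. The possible gain over \eqref{circle} is unbounded as $\delta\to1$ (Theorem~\ref{t:range}).
\end{itemize}
An exact condition is also given for separable convex Hamiltonians with block-diagonal dissipation (Proposition~\ref{p:sep}).

Several tools are borrowed. The storage function is Willems' available storage \cite{Willems}, and we prove that it is finite using classical exponential weighting \cite{DV}. The frequency test adapts the copositive multipliers and positive filters of \cite{Eb1,Eb2}; positive and negative parts of signals are also used in \cite{HCA}. The form of $\Lambda$ is suggested by second-order harmonic balance \cite{MC}. The main work is to show that no other signal, including one with large overvoltages, is worse to this order.

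The model is set up in Section~\ref{s:model}, and the passivity results are proved in Section~\ref{s:main}. Section~\ref{s:stab} treats stability, Section~\ref{s:dc} treats DC networks, and Section~\ref{s:end} lists what remains open.

\medskip\noindent\textbf{Notation.} The diagonal matrix with diagonal $a$ is $\dg a$, and $\lambda_{\rm m}$ denotes the smallest eigenvalue. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\R)$. A subscript $P$ means that the $i$th component has weight $P_i$, as in $|w|_P^2=\sum_iP_i|w_i|^2$. The Fourier transform is $\hat w(\omega)=\int w(t)e^{-j\omega t}dt$, and $\avg$ is the mean over a period. Positive constants $c,K$ may change from line to line.

\section{Model}\label{s:model}

Let $x=\col(x_1,x_2)\in\R^n$, where $x_2\in\R^m$ contains the coordinates at which power is injected. Matrices are partitioned accordingly. We call $v:=\nabla_{x_2}\ha(x)$ the port voltage. The P\textsubscript{w}H system of \cite{MMOS} is
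\begin{equation}\label{sys}
\dot x=(J-R)\nabla\ha(x)+\col\big(0,\dg v^{-1}u\big)+u_c,\qquad v_1,\dots,v_m>0,
\end{equation}
with constant $J=-J^\top$, $R=R^\top\ge0$ and $u_c$. Inputs are measurable and locally bounded. Fix an equilibrium $(\bar x,\bar u)$ and put
\[
P:=-\bar u,\qquad \tilde v:=v-\bar v,\qquad w:=\dg{\bar v}^{-1}\tilde v,\qquad z:=x_1-\bar x_1 .
\]
The shifted Hamiltonian is $\s(x):=\ha(x)-\ha(\bar x)-(x-\bar x)^\top\nabla\ha(\bar x)$. The output is that of \cite{MMOS}, namely $y_i:=\tilde v_i/v_i=w_i/(1+w_i)$, so $\bar y=0$.

The system is \emph{shifted passive on} a set $\Omega\ni\bar x$ if there is a storage function $V:\Omega\to[0,\infty)$ with $V(\bar x)=0$ such that
\begin{equation}\label{diss}
V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}y^\top(u-\bar u)\,dt
\end{equation}
along every trajectory that stays in $\Omega$. No regularity of $V$ is required.

The following identity is the balance behind \cite[Theorem 1]{MMOS}.

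\begin{lemma}[Shifted power balance]\label{l:bal}
Let $d:=R^{1/2}\nabla\s(x)$. Along \eqref{sys},
\begin{equation}\label{bal}
y^\top(u-\bar u)=\dot\s+|d|^2-\phi(w),\qquad \phi(w):=\sum_{i=1}^m\frac{P_iw_i^2}{1+w_i}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\iota_i:=u_i/v_i-\bar u_i/\bar v_i$. Then $\dot x=(J-R)\nabla\s+\col(0,\iota)$, so $\dot\s=-|d|^2+\tilde v^\top\iota$. Moreover $\tilde v_i\iota_i=y_i(u_i-\bar u_i)+P_i(w_i-y_i)$ and $w_i-y_i=w_i^2/(1+w_i)$.
\end{proof}

The matrix $Z(x)$ of \cite{MMOS} is diagonal, with entries $-P_i/(\bar v_iv_i)$ at the ports and zero elsewhere. Thus $R+Z(x)\ge0$ forces $|d|^2\ge\phi(w)$ at each instant.

Unless stated otherwise, the following assumption is in force.

\begin{assumption}\label{a:1}
The Hamiltonian is $\ha(x)=\frac12x^\top Mx$ with $M>0$, all $P_i$ are positive, and $A:=(J-R)_{11}N$ is Hurwitz, where $N:=M_{11}-M_{12}M_{22}^{-1}M_{21}$.
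\end{assumption}

The last requirement says that the network is stable when the port voltages are held fixed. It holds whenever $R_{11}>0$, and it is void if $m=n$. In the coordinates $(z,w)$,
\[
\s=\tfrac12z^\top Nz+\tfrac12\tilde v^\top M_{22}^{-1}\tilde v,\qquad \nabla\s=\col(Nz+M_{12}M_{22}^{-1}\tilde v,\ \tilde v).
\]
Hence, for constant matrices $B,C,D$,
\begin{equation}\label{red}
\dot z=Az+Bw,\qquad d=Cz+Dw .
\end{equation}
Every Lipschitz $w(\cdot)$ with $w_i>-1$ is produced by some input, found from the last $m$ rows of \eqref{sys}. When $w=0$, the derivative of $\frac12z^\top Nz$ is $-|Cz|^2$. So the free response $d_z(t):=Ce^{At}z$, $t\ge0$, satisfies
\begin{equation}\label{free}
\|d_z\|^2=\tfrac12z^\top Nz .
\end{equation}

Let $\T w$ be the output of \eqref{red} from rest, and let $T(s):=C(sI-A)^{-1}B+D$. Define
\[
\Pi(\omega):=T(j\omega)^*T(j\omega),\qquad g(\omega):=\lambda_{\rm m}\{\dg P^{-1/2}\Pi(\omega)\dg P^{-1/2}\},\qquad \mu_0:=\min_{[0,\infty]}g .
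\]
The function $g$ is even and continuous up to $\omega=\infty$, and $\|\T w\|^2=\frac1{2\pi}\int\hat w^*\Pi\hat w\,d\omega$. Let $Y(s)$ be the port admittance, that is, the transfer matrix from $\tilde v$ to $\iota$. Averaging $\dot\s=-|d|^2+\tilde v^\top\iota$ over sinusoids gives $\Pi=\frac12\dg{\bar v}(Y+Y^*)\dg{\bar v}$ on the imaginary axis. For one load, $g(\omega)=\bar v^2\re Y(j\omega)/P$.

\section{Main Results: Exact Conditions for Shifted Passivity}\label{s:main}

\subsection{A necessary and sufficient condition}

For $\delta\in(0,1)$ let $\D_\delta:=(-\delta,\infty)^m$. A set $\D\subset\R^m$ is \emph{admissible} if it is open, star-shaped about $0$, and contained in some $\D_\delta$. We write $\Omega_\D:=\{x:w\in\D\}$.

Let $\W(\D)$ be the set of compactly supported, piecewise Lipschitz signals $w:\R\to\D$ with finitely many jumps. Let $\W_+(\D)$ consist of those that vanish for $t<0$. The \emph{passivity margin} of $\D$ is
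\begin{equation}\label{mu}
\mu(\D):=\inf_{w\in\W(\D),\ \|w\|>0}\frac{\|\T w\|^2}{\Phi(w)},\qquad \Phi(w):=\int\phi(w(t))\,dt .
\end{equation}
For $\D=\D_\delta$ we write $\Omega_\delta$ and $\mu(\delta)$.

\begin{lemma}[Test signals]\label{l:test}
Let $\D$ be admissible.
\begin{enumerate}
\item[(a)] If $\Theta\in\{\Pi(0),\Pi(\infty)\}$ and $w^\circ\in\D$, then $\mu(\D)\phi(w^\circ)\le w^{\circ\top}\Theta w^\circ$.
\item[(b)] If a trigonometric polynomial $w=\sum_lw^{(l)}e^{jl\omega t}$ with $\omega>0$ takes values in $\D$, then $\mu(\D)\avg\phi(w)\le\sum_lw^{(l)*}\Pi(l\omega)w^{(l)}$.
\item[(c)] $\mu(\D)\le\mu_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the pulse of height $w^\circ$ and length $\tau$, we have $\Phi(w)=\tau\phi(w^\circ)$ and
\[
\frac{\|\T w\|^2}{\tau}=\frac1{2\pi}\int w^{\circ\top}\Pi(\omega/\tau)w^\circ\,\frac{4\sin^2(\omega/2)}{\omega^2}\,d\omega .
\]
Letting $\tau\to\infty$ or $\tau\to0$ gives (a). For (b), truncate $w$ to a growing number of periods. The transients at both ends have bounded $L^2$ norm because $A$ is Hurwitz, so they do not affect the limiting ratio. For (c), apply (b) to $w=\alpha\re(\zeta e^{j\omega t})$, let $\alpha\to0$, and minimize over $\zeta\in\mathbb C^m$ and $\omega$.
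\end{proof}

\begin{theorem}[Exact condition for shifted passivity]\label{t:exact}
Let Assumption~\ref{a:1} hold and let $\D$ be admissible. The system \eqref{sys} is shifted passive on $\Omega_\D$ if and only if $\mu(\D)\ge1$. In that case its least storage function is
\begin{equation}\label{V}
V(x)=\tfrac12\tilde v^\top M_{22}^{-1}\tilde v+U(z),\qquad
U(z):=\sup_{w\in\W_+(\D)}\big\{\Phi(w)-\|\T w\|^2-2(d_z,\T w)\big\},
\end{equation}
and this function is finite and convex on $\R^n$.
\end{theorem}
\begin{proof}
Call a trajectory in $\Omega_\D$, defined for $t\ge0$, \emph{returning} if $w(t)=0$ for all large $t$. Such a trajectory tends to $\bar x$. If it starts at $x$, with coordinates $(z,\tilde v)$, then \eqref{bal} and \eqref{free} give
\begin{align*}
-\int_0^\infty y^\top(u-\bar u)\,dt&=\s(x)-\|d_z+\T w\|^2+\Phi(w)\\
&=\tfrac12\tilde v^\top M_{22}^{-1}\tilde v+\Phi(w)-\|\T w\|^2-2(d_z,\T w).
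\end{align*}
Any $w\in\W_+(\D)$ can be made Lipschitz on $[0,\infty)$, with a prescribed initial value in $\D$, by changing it on arbitrarily short intervals. Indeed, one moves radially to $0$ and back at the start and at each jump. The modified signals converge to $w$ in $L^1$ and $L^2$, and $\phi$ is Lipschitz on each $\D_\delta$. Therefore $V(x)$ is the supremum of the displayed integral over returning trajectories from $x$.

\emph{Necessity.} By \eqref{diss}, every storage function is at least $V$. At $\bar x$ this gives $U(0)\le0$. By time invariance, this means $\mu(\D)\ge1$.

\emph{Sufficiency.} Let $\mu(\D)\ge1$. Then $U(0)=0$, and $U\ge0$ since $w=0$ is allowed. As a supremum of affine functions, $U$ is convex. A piece of trajectory in $\Omega_\D$ followed by a returning trajectory is again returning, which yields \eqref{diss} once $U$ is known to be finite. Finiteness needs proof, because $\D$ may be unbounded and $x$ need not be reachable from $\bar x$.

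For $w\in\W_+(\D)$ write $w_\beta:=e^{-\beta t}w$. Lemma~\ref{l:test}(c) gives $\Pi\ge\dg P>0$. Also $T(j\omega\pm\beta)\to T(j\omega)$ uniformly as $\beta\to0$. We can thus fix $\beta>0$, independent of $w$, such that $A+\beta I$ is Hurwitz and
\[
(\T w,\T w_{2\beta})=(e^{-\beta t}\T w,\,e^{\beta t}\T w_{2\beta})
=\frac1{2\pi}\int\hat w_\beta^*\,T(j\omega+\beta)^*T(j\omega-\beta)\,\hat w_\beta\,d\omega\ \ge\ c\|w_\beta\|^2 .
\]
For $\epsilon\in(0,1)$, the signal $w':=w-\epsilon w_{2\beta}$ lies in $\W_+(\D)$ because $\D$ is star-shaped. Since $\|\T w_{2\beta}\|\le K\|w_\beta\|$, a small fixed $\epsilon$ gives
\[
\|\T w\|^2-\|\T w'\|^2\ge c\|w_\beta\|^2 .
\]
Furthermore,
\[
\Phi(w)-\Phi(w')\le K\int_0^\infty|w_{2\beta}|\,dt\le K\|w_\beta\|,\qquad
|(d_z,\T w)|\le\|e^{\beta t}d_z\|\,\|e^{-\beta t}\T w\|\le K|z|\,\|w_\beta\| .
\]
As $\Phi(w')\le\|\T w'\|^2$, the expression in braces in \eqref{V} is at most $-c\|w_\beta\|^2+K(1+|z|)\|w_\beta\|$. Hence $U(z)\le K(1+|z|)^2$.
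\end{proof}

\begin{remark}[Relation to the condition $R+Z\ge0$]
If $R+Z(\bar x)>0$, the set $\{R+Z(x)>0\}$ of \cite{MMOS} equals $\Omega_\D$ for a convex admissible $\D$. Integrating $|d|^2\ge\phi(w)$ gives $\mu(\D)\ge1$. Theorem~\ref{t:exact} shows that only the integrated inequality matters.
\end{remark}

\begin{remark}[Sources and loads together]
The proof uses $P_i>0$ only to bound $\Pi$ from below. If $R>0$, then $\Pi\ge\lambda_{\rm m}\{R\}\dg{\bar v}^2$. The theorem then holds for $\bar u$ of any signs, with $\mu(\D)\ge1$ read as $\Phi(w)\le\|\T w\|^2$ on $\W(\D)$.
\end{remark}

\subsection{Beyond quadratic storage functions}

We first determine how far a quadratic storage function can go. For $\zeta\in\mathbb C^m$ put
\[
\sigma(\zeta):=\avg_\vartheta\Big|\sum_iP_i\big(\re(\zeta_ie^{j\vartheta})\big)^3\Big| .
\]

\begin{lemma}[Limit of quadratic storage]\label{l:quad}
Suppose that a quadratic form in $x-\bar x$ is a storage function on $\Omega_\delta$. Then
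\[
\zeta^*\big(\Pi(\omega)-\dg P\big)\zeta\ge2\delta\,\sigma(\zeta)
\]
for all $\omega>0$ and all $\zeta$ with $\max_i|\zeta_i|=1$. If $m=1$, then \eqref{circle} holds.
\end{lemma}
\begin{proof}
Call the storage function $V_2$. Then $q:=\dot\s+|d|^2-\dot V_2$ is a quadratic form in $(z,w,\dot w)$. By \eqref{diss} and \eqref{bal}, $q\ge\phi(w)$ for all $z$, $\dot w$ and $w\in\D_\delta$. Along the periodic response to $w=\alpha\re(\zeta e^{j\omega t})$, we have $\avg q=\frac12\alpha^2\zeta^*\Pi(\omega)\zeta$.

The form $q$ is even, and $s^2/(1+s)\ge s^2-s^3$ for $s>-1$. Hence $q\ge|w|_P^2+|\sum_iP_iw_i^3|$ whenever all $|w_i|<\delta$. Averaging and letting $\alpha\uparrow\delta$ proves the first claim. If $m=1$, letting $w\downarrow-\delta$ shows that $q\ge Pw^2/(1-\delta)$ on the hyperplane $w=-\delta$. By homogeneity and continuity this holds everywhere. Averaging gives $(1-\delta)g(\omega)\ge1$ for all $\omega>0$.
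\end{proof}

\begin{theorem}[Explicit conditions]\label{t:eval}
Let Assumption~\ref{a:1} hold and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $\Theta\in\{\Pi(0),\Pi(\infty)\}$ satisfies $\Pi(\omega)\ge\Theta$ for all $\omega$. Then, for every admissible $\D$,
\[
\mu(\D)=\inf_{w\in\D\setminus\{0\}}\frac{w^\top\Theta w}{\phi(w)} .
\]
\item[(b)] Let $0<\lambda<\mu_0$. Suppose that $\nu\in\R$ and a finite nonnegative measure $h$ on $\R$ satisfy
\begin{equation}\label{mult}
\frac{\lambda\delta}{1-\delta}+\re\hat h(\omega)\le2\nu-\frac{\nu^2}{g(\omega)-\lambda}\qquad\text{for all }\omega\ge0 .
\end{equation}
Then $\mu(\delta)\ge\lambda$.
\item[(c)] Always $\mu(\delta)\ge(1-\delta)\mu_0$. If $0<\mu_0<\min\{g(0),g(\infty)\}$, then \eqref{mult} is solvable for some $\lambda>(1-\delta)\mu_0$, so the inequality is strict.
\end{enumerate}
In particular, for $m=1$ and $\mu_0>0$, we have $\mu(\delta)=(1-\delta)\mu_0$ if and only if $g$ attains its minimum at $0$ or at $\infty$.
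\end{theorem}
\begin{proof}
(a) The inequality $\le$ is Lemma~\ref{l:test}(a). The reverse one follows from $\|\T w\|^2\ge\int w^\top\Theta w\,dt$.

(b) Let $w\in\W(\D_\delta)$, $f_i:=\max\{-w_i,0\}$ and $\theta:=\delta/(1-\delta)$. Then
\[
\Phi(w)\le\|w\|_P^2+\theta\|f\|_P^2,\qquad (w+f,f)_P=0,\qquad (f,h*f)_P\ge0 .
\]
By Parseval's identity, $2\pi\big(\|\T w\|^2-\lambda\Phi(w)\big)$ is at least
\[
\int\Big[(g-\lambda)|\hat w|_P^2+2\nu\re\big(\hat w^*\dg P\hat f\big)+(2\nu-\lambda\theta-\re\hat h)|\hat f|_P^2\Big]d\omega .
\]
Completing the square in $\hat w$ and using \eqref{mult} shows that the integrand is nonnegative.

(c) We may assume $\mu_0>0$. For $\lambda=(1-\delta)\mu_0$ and $\nu=\delta\mu_0$, condition \eqref{mult} reads
\[
\re\hat h(\omega)\le\frac{\nu\,(g(\omega)-\mu_0)}{\nu+g(\omega)-\mu_0},
\]
which holds with $h=0$. Under the additional hypothesis, the right side vanishes only on a compact subset of $(a,\infty)$, for some $a>0$. Let $h$ have density $\kappa te^{-at}$ on $t\ge0$. Then $\re\hat h=\kappa(a^2-\omega^2)/(a^2+\omega^2)^2$ is negative near that subset. Away from it, the right side is bounded below by a positive constant. So for small $\kappa>0$ the inequality is strict on the compact set $[0,\infty]$, and it persists when $\lambda$ is increased slightly.

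Finally, for $m=1$ and a minimum at $0$ or $\infty$, part (a) gives $\mu(\delta)=\inf_{w>-\delta}\mu_0(1+w)=(1-\delta)\mu_0$.
\end{proof}

\subsection{The exact second-order law}

When the critical frequency is neither $0$ nor $\infty$, the first-order loss in \eqref{circle} disappears altogether. The reason is that a nearly critical signal must oscillate, so that its sags and overvoltages cancel in the cubic part of $\phi$.

\begin{assumption}\label{a:2}
The function $g$ attains its minimum over $[0,\infty]$ only at one point $\omega_0\in(0,\infty)$. Moreover $\mu_0>0$ is a simple eigenvalue of $\dg P^{-1}\Pi(\omega_0)$, and $g''(\omega_0)>0$.
\end{assumption}

Put $\Delta(\omega):=\Pi(\omega)/\mu_0-\dg P\ge0$. It is invertible for $\omega\ne\pm\omega_0$. Choose $\xi\in\ker\Delta(\omega_0)$ with $\max_i|\xi_i|=1$, and define $p:=|\xi|_P^2$, $\eta_0:=\col(P_i|\xi_i|^2)$, $\eta_2:=\col(P_i\xi_i^2)$ and
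\begin{equation}\label{Lam}
E:=\tfrac14\eta_0^\top\Delta(0)^{-1}\eta_0+\tfrac18\eta_2^*\Delta(2\omega_0)^{-1}\eta_2,\qquad
\Lambda:=\frac1p\Big(\frac34\sum_iP_i|\xi_i|^4+\frac92E\Big).
\end{equation}
For one load this is
\begin{equation}\label{Lam1}
\Lambda=\frac34+\frac98\,\frac{\mu_0}{g(0)-\mu_0}+\frac9{16}\,\frac{\mu_0}{g(2\omega_0)-\mu_0}.
\end{equation}
We also use the nonnegative form
\[
\Q(w):=\frac1{2\pi}\int\hat w^*\Delta\hat w\,d\omega=\frac{\|\T w\|^2}{\mu_0}-\|w\|_P^2 .
\]
The next lemma turns the one-sided constraint $w_i>-\delta$ into a two-sided bound on the critical oscillation.

\begin{lemma}[Bounded envelope]\label{l:env}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold, and fix $\rho>1$ and $0<\beta<\omega_0/4$. There is a constant $K$, independent of $\delta$, such that every $w\in\W(\D_\delta)$ can be written as
\[
w=a+b,\qquad a(t)=\re\big(\xi\chi(t)e^{j\omega_0t}\big),\qquad \|b\|^2\le K\Q(w),
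\]
where $\chi\in L^2(\R,\mathbb C)$, $|\chi(t)|\le\rho\delta$ for all $t$, and $\hat\chi$ is supported in $[-\beta,\beta]$. For integers $l\ge2$ with $l\beta<\omega_0$,
\begin{equation}\label{mom}
\int a_i^l\,dt=\avg(\cos^l)\,|\xi_i|^l\int|\chi|^l\,dt .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: coercivity.} Let $\zeta_\perp$ be the component of $\zeta\in\mathbb C^m$ orthogonal to $\xi$. For $\omega\ge0$,
\begin{equation}\label{coer}
\zeta^*\Delta(\omega)\zeta\ge c\big(\min\{1,(\omega-\omega_0)^2\}|\zeta|^2+|\zeta_\perp|^2\big).
\end{equation}
The bound by the first term follows from $\Delta\ge(g/\mu_0-1)\dg P$ and Assumption~\ref{a:2}. Away from $\omega_0$ it implies the bound by the second term. Near $\omega_0$, the simple eigenvalue $g(\omega)$ has a smooth eigenvector $\xi(\omega)$, and the other eigenvalues stay away from $\mu_0$. There $\zeta^*\Delta\zeta\ge c\operatorname{dist}(\zeta,\mathbb C\xi(\omega))^2$, while $|\zeta_\perp|\le\operatorname{dist}(\zeta,\mathbb C\xi(\omega))+K|\omega-\omega_0||\zeta|$. This proves \eqref{coer}. Negative frequencies follow by conjugation.

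\emph{Step 2: demodulation.} Call a signal \emph{controlled} if its squared $L^2$ norm is at most $K\Q(w)$. Let $k\ge0$ be the Fej\'er kernel on $\R$ with $\hat k(\omega)=\max\{1-|\omega|/\beta,0\}$. Choose an integer $n_0\ge2$ with $n_0/(n_0-1)\le\rho$, and set
\[
c_l:=k*(we^{-jl\omega_0t})\quad(0\le l<n_0),\qquad \chi_0:=2\xi^*c_1/|\xi|^2 .
\]
Then $\hat c_l(\omega)=\hat k(\omega)\hat w(l\omega_0+\omega)$ and $c_1=\frac12\xi\chi_0+c_{1\perp}$. By \eqref{coer} and $1-\hat k(\omega)=\min\{1,|\omega|/\beta\}$, the following signals are controlled:
\[
c_l\ \ (l\ne1),\qquad c_{1\perp},\qquad \chi_0-k*\chi_0,\qquad w-2\re(c_1e^{j\omega_0t}).
\]

\emph{Step 3: the one-sided constraint.} The Fej\'er polynomial $F(\vartheta):=1+2\sum_{l=1}^{n_0-1}(1-l/n_0)\cos l\vartheta$ is nonnegative. For fixed $t$ and $\vartheta$, the weight $s\mapsto k(t-s)F(\vartheta-\omega_0s)$ is thus nonnegative. Its integral is one, since $\hat k(l\omega_0)=0$ for $l\neq0$. Integrating $w_i>-\delta$ against it gives
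\[
-\delta\le c_{0,i}(t)+2\sum_{l=1}^{n_0-1}\Big(1-\frac l{n_0}\Big)\re\big(e^{jl\vartheta}c_{l,i}(t)\big).
\]
Take $i$ with $|\xi_i|=1$, and $\vartheta$ with $e^{j\vartheta}\xi_i\chi_0(t)=-|\chi_0(t)|$. We obtain
\[
\Big(1-\frac1{n_0}\Big)|\chi_0|\le\delta+2|c_{1\perp}|+2\sum_{l\ne1}|c_l| .
\]
Let $\chi_1(t)$ be the projection of $\chi_0(t)$ onto the disc of radius $\rho\delta$. The last inequality shows that $\chi_0-\chi_1$ is controlled. The function $\chi:=k*\chi_1$ has the required bound and spectrum, and
\[
\chi_0-\chi=(\chi_0-k*\chi_0)+k*(\chi_0-\chi_1)
\]
is controlled. Hence so is
\[
b=w-2\re(c_1e^{j\omega_0t})+\re\big((2c_{1\perp}+\xi(\chi_0-\chi))e^{j\omega_0t}\big).
\]

\emph{Step 4: moments.} Expand $a_i^l$ by the binomial formula. Each product $\chi^r\bar\chi^{\,l-r}$ is integrable and has spectrum in $[-l\beta,l\beta]$. Its integral against $e^{j(2r-l)\omega_0t}$ therefore vanishes unless $2r=l$. This gives \eqref{mom}.
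\end{proof}

\begin{theorem}[Second-order law]\label{t:second}
Under Assumptions~\ref{a:1} and~\ref{a:2}, with $\Lambda$ given by \eqref{Lam},
\[
\mu(\delta)=\mu_0\big(1-\Lambda\delta^2+o(\delta^2)\big)\qquad\text{as }\delta\to0 .
\]
\end{theorem}
\begin{proof}
Let $\psi(s):=s^3/(1+s)$, so that $\phi(w)=|w|_P^2-\sum_iP_i\psi(w_i)$. Then
\begin{equation}\label{G}
\mathcal G(w):=\frac{\|\T w\|^2}{\mu_0}-\Phi(w)=\Q(w)+\sum_iP_i\int\psi(w_i)\,dt .
\end{equation}
For any signal $a=\re(\xi\chi e^{j\omega_0t})$,
\begin{equation}\label{f}
f:=\col(P_ia_i^2)=\tfrac12\eta_0|\chi|^2+\tfrac12\re\big(\eta_2\chi^2e^{2j\omega_0t}\big).
\end{equation}

\emph{Upper bound.} Take $w=a+b$ with constant envelope $\chi=\alpha$ and
\[
b=-\tfrac34\alpha^2\Big(\Delta(0)^{-1}\eta_0+\re\big(\Delta(2\omega_0)^{-1}\eta_2e^{2j\omega_0t}\big)\Big).
\]
For $\alpha=\delta-K\delta^2$, with $K$ large and $\delta$ small, $w$ takes values in $\D_\delta$. Its Fourier coefficients satisfy $\sum_lw^{(l)*}\Delta(l\omega_0)w^{(l)}=\frac94E\alpha^4$. Also $\psi(w_i)=a_i^3+3a_i^2b_i-a_i^4+O(\alpha^5)$, and
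\[
\avg a_i^3=0,\qquad 3\avg f^\top b=-\tfrac92E\alpha^4,\qquad \avg a_i^4=\tfrac38|\xi_i|^4\alpha^4 .
\]
Consequently
\[
\frac1{\mu_0}\sum_lw^{(l)*}\Pi(l\omega_0)w^{(l)}-\avg\phi(w)=-\frac p2\Lambda\alpha^4+O(\alpha^5).
\]
Since $\avg\phi(w)=\frac p2\alpha^2+O(\alpha^3)$, Lemma~\ref{l:test}(b) gives $\mu(\delta)/\mu_0\le1-\Lambda\delta^2+O(\delta^3)$.

\emph{Lower bound.} Fix $\rho$ and $\beta$ as in Lemma~\ref{l:env}. Constants may depend on them, but not on $w$ or on the small number $\delta$. Decompose $w\in\W(\D_\delta)$ as in that lemma.

We have $\psi''(s)=2-2(1+s)^{-3}\ge-K\delta$ on the whole half-line $[-\rho\delta,\infty)$, which contains $a_i$ and $w_i$. Taylor's formula thus gives, however large $w_i$ is,
\[
\psi(w_i)\ge\psi(a_i)+\psi'(a_i)b_i-K\delta b_i^2\ge a_i^3+3a_i^2b_i-a_i^4-K(\delta^3a_i^2+\delta b_i^2).
\]
The second step uses $|a_i|\le\rho\delta$ and $|a_i|^3|b_i|\le K(\delta^3a_i^2+\delta b_i^2)$. Now $a_i^3+3a_i^2b_i=3a_i^2w_i-2a_i^3$. Integrating, and using \eqref{mom} and $\|b\|^2\le K\Q(w)$, we get
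\[
\mathcal G(w)\ge(1-K\delta)\Q(w)+3(f,w)-\frac38\sum_iP_i|\xi_i|^4\int|\chi|^4dt-K\delta^3\|\chi\|^2 .
\]
By \eqref{f}, $\hat f$ is supported in three disjoint bands of half-width $2\beta$ around $0$ and $\pm2\omega_0$. The matrix $\Delta$ is invertible on these bands and nonnegative elsewhere. Completing the square on the bands gives
\[
(1-K\delta)\Q(w)+3(f,w)\ge-\frac{9}{4(1-K\delta)}\,\frac1{2\pi}\int\hat f^*\Delta^{-1}\hat f\,d\omega\ge-\frac{9(E+\epsilon_\beta)}{4(1-K\delta)}\int|\chi|^4dt .
\]
The last step uses \eqref{f}, Parseval's identity and the continuity of $\Delta^{-1}$ at $0$ and $\pm2\omega_0$. Here and below, $\epsilon_\beta$ is independent of $w$ and $\delta$ and tends to $0$ with $\beta$. Since $\int|\chi|^4\le\rho^2\delta^2\|\chi\|^2$ and $\frac p2\|\chi\|^2=\|a\|_P^2$,
\begin{equation}\label{Glow}
\mathcal G(w)\ge-(\Lambda+\epsilon_\beta+K\delta)\rho^2\delta^2\|a\|_P^2 .
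\end{equation}

Suppose that $\mathcal G(w)<0$. As $\psi(s)\ge-\delta s^2/(1-\delta)$ for $s>-\delta$, \eqref{G} gives $\Q(w)\le K\delta\|w\|_P^2$. Thus $\|b\|^2\le K\delta\|w\|_P^2$, and
\[
\|a\|_P^2\le(1+K\sqrt\delta)\|w\|_P^2\le(1+K\sqrt\delta)\|\T w\|^2/\mu_0 .
\]
Together with \eqref{Glow}, this yields
\[
\Phi(w)\le\Big(1+(\Lambda+\epsilon_\beta+K\sqrt\delta)\rho^2\delta^2\Big)\frac{\|\T w\|^2}{\mu_0}.
\]
The same inequality is trivial if $\mathcal G(w)\ge0$. Therefore
\[
\limsup_{\delta\to0}\ \delta^{-2}\big(\mu_0/\mu(\delta)-1\big)\le(\Lambda+\epsilon_\beta)\rho^2 .
\]
Letting $\beta\to0$ and $\rho\to1$ finishes the proof.
\end{proof}

\begin{corollary}[Largest voltage sag]\label{c:sag}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold. Scale all loads by a common factor, adjusting $u_c$ to keep $\bar x$ fixed, so that $\mu_0=1+\varepsilon$. Let $\delta^*$ be the supremum of the $\delta$ for which \eqref{sys} is shifted passive on $\Omega_\delta$. Then
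\[
\delta^*=(1+o(1))\sqrt{\varepsilon/\Lambda}\qquad\text{as }\varepsilon\downarrow0 .
\]
In contrast, a quadratic storage function on $\Omega_\delta$ requires $\delta\le\varepsilon/(1+\varepsilon)$ if $m=1$, and $\delta\le p\varepsilon/(2\sigma(\xi))$ for any $m$ with $\sigma(\xi)\ne0$.
\end{corollary}
\begin{proof}
The ratio $\mu_0/\mu(\delta)$ does not depend on the scale factor and is nondecreasing in $\delta$. By Theorem~\ref{t:exact}, passivity means that this ratio is at most $1+\varepsilon$. The first claim follows from Theorem~\ref{t:second}. The others follow from Lemma~\ref{l:quad} with $\omega=\omega_0$ and $\zeta=\xi$.
\end{proof}

Note that $\sigma(\xi)=0$ only if both $\sum_iP_i\xi_i^3$ and $\sum_iP_i|\xi_i|^2\xi_i$ vanish. For one load, the envelope lemma also gives the largest possible gain at a fixed sag.

\begin{theorem}[Sharp bounds for one load]\label{t:range}
Let Assumption~\ref{a:1} hold, with $m=1$ and $\mu_0>0$. For every $\delta\in(0,1)$,
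\[
1-\delta\ \le\ \frac{\mu(\delta)}{\mu_0}\ \le\ \Gamma(\delta):=\frac{1-\delta^2+\sqrt{1-\delta^2}}2 .
\]
The lower bound is attained, and the upper bound is approached by $RLC$ circuits with three states.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{t:eval}(c), and it is attained when $g$ is constant. For $0<\alpha<1$,
\begin{equation}\label{df}
\avg\phi(\alpha\cos\vartheta)=P\Big(\frac1{\sqrt{1-\alpha^2}}-1\Big)=\frac{P\alpha^2}{2\Gamma(\alpha)} .
\end{equation}
The upper bound follows from Lemma~\ref{l:test}(b) as $\alpha\uparrow\delta$.

For sharpness, let $P=\bar v=1$, with a current source fixing the equilibrium. Connect three branches across the port: a unit capacitor, a unit resistor, and a resistor $1/\gamma$ in series with a parallel tank of inductance $1/\gamma$ and capacitance $\gamma\ge1$. Then $A$ has characteristic polynomial $s^2+s+1$, and
\[
Y(s)=s+1+\gamma\frac{s^2+1}{s^2+s+1},\qquad g(\omega)=1+\gamma\frac{(1-\omega^2)^2}{(1-\omega^2)^2+\omega^2}.
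\]
Assumption~\ref{a:2} holds with $\mu_0=\omega_0=1$. Moreover $\|\T w\|^2=\|w\|^2+\gamma\Q_1(w)$, where $\Q_1$ is the form $\Q$ for $\gamma=1$.

Apply Lemma~\ref{l:env} to $\Q_1$, with $\rho\delta<1$. With $K$ independent of $\gamma$,
\[
\|b\|\le K\gamma^{-1/2}\|\T w\|,\qquad \|a\|\le(1+K\gamma^{-1/2})\|\T w\| .
\]
Since $\phi'(0)=0$ and $\phi''$ is bounded on $[-\rho\delta,\infty)$, we have $\phi(w)\le\phi(a)+K|a||b|+Kb^2$.

Expand $\phi(a)=\sum_{l\ge2}(-a)^l$. By \eqref{mom}, a term with $l\beta<1$ has integral at most $2\avg(\cos^l)(\rho\delta)^{l-2}\|a\|^2$. By \eqref{df}, these bounds sum to at most $\|a\|^2/\Gamma(\rho\delta)$. The remaining terms contribute at most $\epsilon\|a\|^2$, where $\epsilon:=\sum_{l\ge1/\beta}(\rho\delta)^{l-2}$. Hence
\[
\frac1{\mu(\delta)}\le\frac1{\Gamma(\rho\delta)}+\epsilon+K\gamma^{-1/2}.
\]
Let $\gamma\to\infty$, then $\beta\to0$, and then $\rho\to1$.
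\end{proof}

At a fixed $\bar v$, the admissible load can therefore exceed the limit of all quadratic storage functions by any factor below $\Gamma(\delta)/(1-\delta)$. This number is $1.8$ at $\delta=0.6$ and tends to infinity as $\delta\to1$.

\subsection{Non-quadratic Hamiltonians}

Assumption~\ref{a:1} can be dropped when neither the energy nor the dissipation couples the ports to the other states.

\begin{proposition}[Separable Hamiltonians]\label{p:sep}
Let $\ha=\ha_1(x_1)+\ha_2(x_2)$ be convex and $C^2$, let $\nabla\ha_2$ be a diffeomorphism of $\R^m$, and let $R_{12}=0$. Let $\bar u$ have any signs, and let $\D$ be admissible. Then \eqref{sys} is shifted passive on $\Omega_\D$ if and only if
\begin{equation}\label{sep}
\ell(w):=w^\top\dg{\bar v}R_{22}\dg{\bar v}w-\phi(w)\ge0\qquad\text{for all }w\in\D .
\end{equation}
\end{proposition}
\begin{proof}
If \eqref{sep} holds, then $|d|^2\ge\phi(w)$, and $\s$ is a storage function by \eqref{bal}.

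Conversely, take $w^\circ\in\D$ and a Lipschitz function $\kappa:[0,1]\to[0,1]$ vanishing at both ends. Start at $\bar x$ and impose $w(t)=\kappa(t/\tau)w^\circ$ on $[0,\tau]$. For small $\tau$ this defines a trajectory, since $\nabla\ha_2$ has a $C^1$ inverse. On it $z=O(\tau)$, and $x_2(\tau)=\bar x_2$. Thus $\s(x(\tau))=O(\tau^2)$, and \eqref{diss} and \eqref{bal} give
\[
0\le\tau\int_0^1\ell(\kappa(s)w^\circ)\,ds+O(\tau^2).
\]
Divide by $\tau$ and let $\tau\to0$. Then let $\kappa\to1$ on $(0,1)$.
\end{proof}

\section{Stability under Constant Inputs}\label{s:stab}

We return to Assumption~\ref{a:1} and set $u=\bar u$. The least storage function has the largest sublevel sets, so it is the natural choice for estimating the ROA.

\begin{corollary}[Convex estimate of the ROA]\label{c:roa}
Let Assumption~\ref{a:1} hold, and let $\D=\prod_i(-\delta_i,\infty)$ with $\delta_i\in(0,1)$. Suppose that $\mu_0>1$ and $\mu(\D)\ge1$. Then $\bar x$ is asymptotically stable. With $V$ from \eqref{V}, the convex set
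\[
\mathcal L:=\{x:V(x)<k_*\},\qquad k_*:=\min_i\frac{(\delta_i\bar v_i)^2}{2(M_{22})_{ii}},
\]
is forward invariant and lies in the ROA. If $\mu:=\mu(\D)>1$, then $\mathcal L$ contains the ellipsoid
\[
\tilde v^\top M_{22}^{-1}\tilde v+\frac{\mu}{\mu-1}\,z^\top Nz<2k_* .
\]
\end{corollary}
\begin{proof}
By the Cauchy--Schwarz inequality, $\tilde v_i^2\le2(M_{22})_{ii}V(x)$. Let $V(x(0))<\tau^2k_*$ with $\tau\in(0,1)$. As $V$ cannot increase in $\Omega_\D$, the solution satisfies $|w_i|<\tau\delta_i$ for as long as it exists. Since $A$ is Hurwitz, $z$ is bounded, and the solution is global. The same estimates and the continuity of the convex function $V$ give Lyapunov stability.

For $w\in\tau\D$, convexity of $s\mapsto1/(1+s)$ gives $\phi(w)\le\tau^3\phi(w/\tau)+(1-\tau)|w|_P^2$. Hence
\[
\Phi(w)\le\kappa\|\T w\|^2\quad\text{on }\W(\tau\D),\qquad \kappa:=\tau+\frac{1-\tau}{\mu_0}<1 .
\]
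Let $w^t$ be the signal $w$ of the solution, truncated to $[0,t]$. Free responses from bounded states are bounded in $L^2$, so $\|\T w^t\|\le\|d\|_{L^2(0,t)}+K$. By \eqref{bal},
\[
\|d\|_{L^2(0,t)}^2\le\s(x(0))+\kappa\|\T w^t\|^2 .
\]
Thus $\|\T w^t\|$ is bounded in $t$, and $w\in L^2$ because $\mu_0>0$. Since $\dot w$ is bounded, $w\to0$, and then $z\to0$.

For the last claim, $U(z)\le\sup_{s\ge0}\{2\|d_z\|s-(1-1/\mu)s^2\}=\frac{\mu}{\mu-1}\|d_z\|^2$. Now use \eqref{free}.
\end{proof}

\begin{remark}[Comparison of ROA estimates]
In the case of loads, the estimates in \cite[Theorem 2 and Corollary 2]{MMOS} have the form $\{\s<k\}$. There $\s$ is a storage function on an orthant $\D$ as above, $\mu_0>1$, and $k\le k_*$. Since $V\le\s$, these estimates are contained in $\mathcal L$. Corollary~\ref{c:roa} needs neither $R>0$ nor $R+Z(\bar x)>0$.
\end{remark}

\section{Application to DC Networks with CPLs}\label{s:dc}

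\subsection{Single-port system with a damped filter}

A source $v_g$ feeds a CPL through a line $(r_\ell,L)$. A capacitor $C_0$ and a series damper $(r_d,C_d)$ are connected across the load:
\[
L\frac{di}{dt}=v_g-r_\ell i-v,\qquad C_d\dot v_d=\frac{v-v_d}{r_d},\qquad C_0\dot v=i-\frac{v-v_d}{r_d}+\frac uv .
\]
This has the form \eqref{sys} with $\nabla\ha=\col(i,v_d,v)$, and Assumption~\ref{a:1} holds. The vector $\col(0,1,1)$ lies in $\ker R$. Hence $R+Z(x)\ge0$ holds at no state, for any $P>0$, and \cite[Theorem 1]{MMOS} gives no information.

The port conductance is
\[
\re Y(j\omega)=\frac{r_\ell}{r_\ell^2+\omega^2L^2}+\frac{\omega^2r_dC_d^2}{1+\omega^2r_d^2C_d^2}.
\]
Its derivative with respect to $\omega^2$ has the sign of
\[
\sqrt{r_d}\,C_d(r_\ell^2+\omega^2L^2)-\sqrt{r_\ell}\,L(1+\omega^2r_d^2C_d^2),
\]
which is affine in $\omega^2$. With $L_*:=C_d\sqrt{r_\ell r_d}\max\{r_\ell,r_d\}$, there are two cases.
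\begin{itemize}
\item If $L\le L_*$, the minimum is at $0$ or $\infty$. The system is shifted passive on $\Omega_\delta$ if and only if $(1-\delta)\bar v^2\ge P\max\{r_\ell,r_d\}$.
\item If $L>L_*$, Assumption~\ref{a:2} holds. The margin exceeds the quadratic limit for every $\delta$, and Theorem~\ref{t:second} applies.
\end{itemize}

Take $v_g=24$\,V, $r_\ell=0.04\,\Omega$ and $L=78\,\mu$H as in \cite{MMOS}. Let $r_d=r_\ell$ and $C_d=L/(4r_\ell^2)\approx12.2$\,mF. Then $\omega_0=2r_\ell/L$, and with $\varpi:=\omega/\omega_0$,
\[
\re Y(j\omega)=\frac{2}{5r_\ell}\big(1+X(\varpi)\big),\qquad X(\varpi):=\frac{6(1-\varpi^2)^2}{4+17\varpi^2+4\varpi^4}.
\]
Since $X(0)=3/2$ and $X(2)=27/68$, formula \eqref{Lam1} gives $\Lambda=35/12$. At equilibrium $P=\bar v(v_g-\bar v)/r_\ell$, so $\mu_0=0.4\,\bar v/(v_g-\bar v)$. On the high-voltage branch, the system is thus shifted passive on some $\Omega_\delta$ for all loads below $10v_g^2/(49r_\ell)\approx2.94$\,kW.

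The gain is also visible away from the limit. At $P=2816$\,W we have $\bar v=17.6$\,V and $\mu_0=1.1$. By Lemma~\ref{l:quad}, quadratic storage functions stop at $\delta=1/11\approx9.1\%$. We certify $\delta=3/23\approx13.0\%$ using \eqref{mult} with $\lambda=1$, $\nu=0.15$, and $h$ a point mass $0.075$ at $\pi/\omega_0$. With $t:=\varpi-1$, the test becomes
\[
\frac{11X}{1+11X}\ge\frac23\sin^2\frac{\pi t}2 .
\]
For $|t|\le0.6$ we have $11X\ge6t^2$, because the convex polynomial $4\varpi^4+6\varpi^2-22\varpi-7$ is negative at $0.4$ and at $1.6$. The left side is then at least $6t^2/3.16\ge\pi^2t^2/6$, which suffices. The identity $6/X=4+25(\varpi-1/\varpi)^{-2}$ shows that $X$ increases away from $\varpi=1$. So $11X\ge2.16$ for $|t|\ge0.6$, and there the left side exceeds $2/3$.

\subsection{Multi-port networks}

In the multi-port model of \cite[Section 5.2]{MMOS}, take every capacitor as a port. The energy is separable, and $R=\diag(\mathcal Z,\mathcal Y)$, where $\mathcal Y$ is the conductance matrix at the capacitors. By Proposition~\ref{p:sep}, the network is shifted passive on $\Omega_\D$, for admissible $\D$, exactly when
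\[
\tilde v^\top\Big(\mathcal Y-\diag\Big\{\frac{P_i}{\bar v_iv_i}\Big\}\Big)\tilde v\ge0\qquad\text{on }\Omega_\D .
\]
The condition of \cite{MMOS} asks this matrix to be nonnegative in all directions, whereas only the direction $\tilde v$ matters. For one port the two conditions agree. In particular, the passivity domain found in \cite{MMOS} for the circuit with a shunt resistor cannot be extended to lower voltages by any storage function. Networks with $RC$ dampers have $R_{12}\ne0$, and are covered by Theorems~\ref{t:exact}--\ref{t:second} under the assumptions stated there.

\section{Conclusion and future work}\label{s:end}

For P\textsubscript{w}H systems with quadratic energy, loads at the ports and stable internal dynamics, shifted passivity on an admissible domain is decided by the margin \eqref{mu}. When the critical frequency is finite, nonzero, unique and nondegenerate, this margin decreases only quadratically with the voltage sag, with an explicit coefficient. For one load, the admissible sag near the passivity limit then exceeds that of every quadratic storage function by an unbounded factor.

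In that case we have not found a closed form for $\mu(\delta)$ at a fixed $\delta$; we give bounds and the exact asymptotics. Open problems include the efficient computation of $\mu(\delta)$ and of the storage function \eqref{V}, and exact domains for Hamiltonians that are neither quadratic nor separable.

\end{document}
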